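\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathcal R}
\newcommand{\err}{\operatorname{err}}

\title{Optimizing Compressible Objectives of Bounded Width:\\ Dimension-Free Query Bounds and a Translation-Invariant PCP Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chevalier, Yamaguchi, Roga and Takeoka call a function of $N$ bits compressible when it adds up rewards for the occurrences of a few patterns with wildcards. We study how much this helps a black-box optimizer when there are $s$ patterns, of arbitrary lengths, each specifying a bounded number of bits. If the absolute rewards sum to at most one, then $O(s^2\log(1/\epsilon))$ non-adaptive queries, each read to $O(s\log(1/\epsilon))$ bits, give a string within $\epsilon N$ of the maximum with probability $2/3$. Neither number depends on $N$. Decoding takes time linear in $N$ and doubly exponential in $s$. We then prove a PCP theorem for translation-invariant chains with one bit per site: an exponential-time reduction turns a nondeterministic computation of length $2^{O(\ell)}$ into $\ell\operatorname{polylog}\ell$ patterns, with a constant gap in the maximum. So approximation takes polynomial time up to order $\log\log N$ patterns, but not at $(\log\log N)^{1+o(1)}$ patterns unless $\mathrm{NE}\subseteq\mathrm{BPTIME}(2^{2^{o(\ell)}})$.
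\end{abstract}

\section*{Introduction}

A black-box optimizer has two costs: the queries it makes and the computation it performs on the answers. For an arbitrary objective on $\{0,1\}^N$ both are exponential in $N$. One hopes that both become small when the objective has a short description, even a hidden one.

Chevalier, Yamaguchi, Roga and Takeoka \cite{mcco} give this hope a precise form. Their objectives reward every occurrence of a few rules, where a rule is a pattern of zeros, ones and wildcards. Their Monte-Carlo Compressive Optimization (MCCO) samples uniform strings, sketches the values and decodes the sketch. They test it on rules of length at most six, and their guarantees assume that the sketch preserves the maximum. Whether compressibility alone is enough is left open. The difficult case is that of long rules. Wildcards let one rule couple bits at any distance, while dynamic programming costs time exponential in that distance.

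Two bodies of work are close to this question. Sparse Fourier methods \cite{stobbe,harmonica} learn an objective before optimizing it, with sample bounds that grow with $N$. On the computational side, exact optimization is hard for periodically specified problems \cite{orlin}, circulant graphs \cite{cgv} and translation-invariant tilings \cite{gi}, while several periodic problems with short-range structure can be approximated \cite{mhsr}. The strongest gap result we know for a fully translation-invariant system is due to Aharonov and Irani \cite{ai}. It concerns additive error of order $L^{1/4}$ on an $L\times L$ grid, which vanishes per site. The PCP theorem \cite{bfl,almss} gives a constant gap, also for structured query patterns \cite{dm,bv}, but its constraints vary from place to place.

In this work we bound both costs for $s$ rules that each specify at most $w$ bits, with no restriction on their lengths. For fixed $w$, and rewards normalized as below, the results are the following.
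\begin{itemize}
\item Additive error $\epsilon N$ is reached with $O(s^2\log(1/\epsilon))$ queries, at a precision independent of $N$ (Theorem \ref{thm:query}). For large $N$ these answers are too short to identify even one rule.
\item Constant-factor approximation for $\ell\operatorname{polylog}\ell$ rules of some fixed width encodes nondeterministic time $2^{O(\ell)}$, through an exponential-time reduction (Theorem \ref{thm:pcp}). If $\mathrm{NE}\not\subseteq\mathrm{BPTIME}(2^{2^{o(\ell)}})$, polynomial-time approximation therefore ends at $s=(\log\log N)^{1+o(1)}$ (Corollary \ref{cor:threshold}).
\item If $\mathrm{EXP}\ne\mathrm{NEXP}$, then for $w=4$ and $s\le(\log N)^\alpha$, with any fixed $\alpha>0$, no deterministic polynomial-time algorithm always beats the mean value by a constant factor. This holds even when the maximum is almost twice the mean (Theorem \ref{thm:four}).
\end{itemize}

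The Methods define the problem and the algorithm. The Theoretical Analysis proves the three results, and the Discussion lists their limitations. The Supplementary Information constructs the proof system behind Theorem \ref{thm:pcp}.

\section*{Methods}

\subsection*{Compressible objectives of bounded width}

Following \cite{mcco}, a rule is a pattern $r=r_0\cdots r_{k_r-1}\in\{0,1,*\}^{k_r}$ of length $k_r\le N$, with a reward $\omega_r\in\mathbb R$. Its \emph{offsets} are the elements of $A_r=\{a:r_a\ne *\}$, and its \emph{width} is $|A_r|$. A \emph{placement} is a pair $(r,i)$ with $1\le i\le N-k_r+1$. A set $\R$ of rules defines
\begin{equation}
f_\R(x)=\sum_{r\in\R}\omega_r\sum_{i=1}^{N-k_r+1}\ \prod_{a\in A_r}\mathbf 1[x_{i+a}=r_a].
\end{equation}

\begin{definition}
A function $f:\{0,1\}^N\to\mathbb R$ is \emph{$(s,w,\delta)$-compressible} if $\|f-f_\R\|_\infty\le\delta N$ for some set $\R$ of at most $s$ rules of width at most $w$ with $\sum_r|\omega_r|\le1$.
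\end{definition}

The parameter $\delta$ covers both modeling error and rounding of the answers. The solver knows $N$, $s$ and $w$, and it can query $f$.

\medskip
\noindent\textbf{Problem I}\qquad Find $\hat x$ with $f(\hat x)\ge\max_xf(x)-\epsilon N$.
\medskip

If the rewards are positive with sum one and the lengths are at most $N/2$, the mean of $f_\R$ is at least $2^{-w-1}N$. Problem I for $f_\R$ then gives relative error at most $2^{w+1}\epsilon$.

\subsection*{The folded Monte-Carlo algorithm}

Fix an integer $K$ and draw $\theta,\psi$ independently and uniformly from $[0,1)$. Let $\alpha_i=\{i\theta+\psi\}$, where braces denote the fractional part. Site $i$ receives the \emph{color}
\begin{equation}\label{eq:color}
c(i)=\big(\lfloor K\alpha_i\rfloor,\ \lfloor K(i-1)/N\rfloor\big).
\end{equation}
For $i>N$ we set the second coordinate to $K-1$. An assignment $u\in\{0,1\}^{K^2}$ of bits to colors defines a \emph{folded string} $u\circ c\in\{0,1\}^N$. Hashing by a random rotation is familiar from sparse Fourier transforms \cite{hikp}.

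We also need a finite list of models. Fix $\tau>0$ and cut the unit square into cells of side $\tau$. In each cell that contains a point $(\{a\theta\},a/N)$ with $0\le a<N$, choose one such integer $a$ and call it a \emph{representative}. A \emph{model} is a sum of at most $s$ functions
\begin{equation}\label{eq:model}
u\longmapsto\omega\sum_{i=1}^{N-a_0}\prod_{j=1}^{w'}\mathbf 1[u(c(i+a_j))=\beta_j],
\end{equation}
where $w'\le w$, the $a_j$ are representatives, the $\beta_j$ are bits, and $\omega\in[-1,1]\cap\tau\Z$. The set $\mathcal H$ of models satisfies $\log|\mathcal H|=O(sw\log(1/\tau))$ for $\tau\le1/2$.

\medskip
\noindent\textbf{Algorithm 1} [Folded Monte-Carlo optimization]\\
\underline{Inputs:} resolution $K$, mesh $\tau$, sample size $n$.
\begin{enumerate}
\item Draw $\theta,\psi$ and color the sites by (\ref{eq:color}).
\item Draw $u_1,\dots,u_n$ uniformly from $\{0,1\}^{K^2}$ and query $f(u_j\circ c)$.
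\item Choose $h\in\mathcal H$ minimizing $\max_j|h(u_j)-f(u_j\circ c)|$.
\item Return $u\circ c$ for a maximizer $u$ of $h$.
\end{enumerate}

\section*{Theoretical Analysis}

Throughout, $s\ge1$, $w\ge2$ and $0<\epsilon\le1/2$.

\subsection*{Colorings that preserve the maximum}

The coloring is drawn without knowledge of the rules, yet some folded string is nearly optimal. The proof cuts the sites into bounded clusters, as is done for amenable groups \cite{ow} and hyperfinite graphs \cite{hkno}, by means of min-hashing \cite{broder}. Related transfers from lattices to the circle appear in \cite{ac}.

\begin{lemma}\label{lem:fold}
There is an absolute constant $C_1$ such that, if $K\ge(w/\epsilon)^{C_1sw}$ and $\R$ is as in Definition 1,
\[
\E_{\theta,\psi}\Big[\max_xf_\R(x)-\max_uf_\R(u\circ c)\Big]\le\epsilon N .
\]
\end{lemma}

\begin{proof}
If $N<K$, all sites have different colors. Assume $N\ge K$.

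\emph{An almost invariant set.} Let $L=\lceil6w/\epsilon\rceil$. Let $\mu$ be the law of $\sum_an_aa$, where $a$ runs over all offsets of all rules and the $n_a$ are independent and uniform in $\{0,\dots,L-1\}$. Every offset $a$ satisfies $\sum_b|\mu(b)-\mu(b-a)|\le2/L$. The level sets $B_y=\{\mu>y\}$ therefore satisfy $\int_0^\infty|B_y|\,dy=1$ and $\int_0^\infty|B_y\triangle(B_y+a)|\,dy\le2/L$. So some nonempty level set $B$ has
\begin{equation}\label{eq:folner}
\sum_r|\omega_r|\sum_{a\in A_r}|B\triangle(B+a)|\le\frac{2w}{L}|B|,\qquad |B|\le L^{sw}.
\end{equation}

\emph{Clusters.} Cut the circle into $K_0=\lceil6w|B|^2/\epsilon\rceil$ equal arcs and give them independent uniform labels in $[0,1]$. Each $i\in\Z$ takes the label of the arc containing $\alpha_i$. Let $\lambda(i)$ be the leftmost point of smallest label in $i+B$. The fibers of $\lambda$ are the clusters.

For $i\ne j$ the pair $(\alpha_i,\alpha_j)$ is uniform on the torus. Hence the points of $(i+B)\cup(i+a+B)$ lie in distinct arcs, except with probability $2|B|^2/K_0$. When they do, the smallest label sits at a uniform point of this union, and $\lambda(i)=\lambda(i+a)$ if that point lies in both sets. Thus
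\[
P\big(\lambda(i)\ne\lambda(i+a)\big)\le\frac{|B\triangle(B+a)|}{|B|}+\frac{2|B|^2}{K_0}.
\]
Call a placement $(r,i)$ \emph{intact} if $i$ and $i+A_r$ lie in one cluster. By (\ref{eq:folner}), the sum of $|\omega_r|$ over the other placements has expectation at most $2\epsilon N/3$. On each cluster, take the lexicographically first assignment that maximizes the reward of its intact placements. The resulting string $y$ satisfies $\E[\max f_\R-f_\R(y)]\le2\epsilon N/3$.

\emph{The string $y$ is almost folded.} The cluster of $i$ lies in $i+B-B$. So $y_i$ is determined by two lists:
\begin{itemize}
\item the labels at $i+b$ for $b\in B-B+B$;
\item for each rule $r$ and each $b\in B-B$, whether $(r,i+b)$ is a placement.
\end{itemize}
Fix $\theta$ and the labels of the arcs. The first list is a step function of $\alpha_i$ with at most $K_0|B|^3$ jumps, whose locations do not depend on $\psi$. The second is a step function of $i$ with at most $2s|B|^2$ jumps. Each color corresponds to an arc of length $1/K$ and an interval of at most $2N/K$ sites. The string $y$ is constant on a color class unless its arc or its interval contains a jump. Averaging over $\psi$, the exceptional classes hold at most $N(K_0|B|^3+4s|B|^2)/K$ sites.

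Setting these sites to zero gives a folded string. One bit changes $f_\R$ by at most $w$, so the expected further loss is at most $\epsilon N/3$ when $C_1$ is large.
\end{proof}

\subsection*{Finding the maximum from samples}

On folded strings, an offset matters only through the approximate values of $\{a\theta\}$ and $a/N$. This is why the number of models does not depend on $N$.

\begin{lemma}\label{lem:net}
Let $0<\eta<1$ and $\tau=\eta/(21wK+s+1)$. With probability at least $9/10$, some $h\in\mathcal H$ satisfies $|h(u)-f_\R(u\circ c)|\le\eta N$ for all $u$.
\end{lemma}

\begin{proof}
By Markov's inequality, with probability $9/10$ at most $20K\tau N$ sites $j\in[1,N]$ have $\alpha_j$ within $\tau$ of a multiple of $1/K$. Let $a'$ represent the cell of $a$. Shifting by $a'-a$ moves $\alpha_j$ by at most $\tau$, and it moves at most $K\tau N$ sites to another interval. So $c(j)\ne c(j+a'-a)$ for at most $21K\tau N$ of the sites $j=i+a$ that occur.

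Replacing all offsets by representatives therefore changes $f_\R(u\circ c)$ by at most $21wK\tau N$. Replacing each $k_r-1$ by its representative costs at most $\tau N$. Rounding the rewards toward zero costs at most $s\tau N$. The result is a model.
\end{proof}

\begin{theorem}\label{thm:query}
The following hold for every $N$, each with probability at least $2/3$.
\begin{enumerate}
\item[(i)] There is $\delta_0=(\epsilon/w)^{O(sw^2)}$ such that Algorithm 1, with suitable $K,\tau$ and
\[
n=O\big(9^ww^3s^2\log(w/\epsilon)\big),
\]
solves Problem I for any given $(s,w,\delta_0)$-compressible $f$.
\item[(ii)] For any $\delta\ge0$ and any $(s,w,\delta)$-compressible $f$, a variant with $(w/\epsilon)^{O(s^2w^2)}$ queries returns $\hat x$ with $f(\hat x)\ge\max f-(\epsilon+2\delta)N$.
\end{enumerate}
In both cases the queries are non-adaptive, and the number of arithmetic operations is $N\cdot2^{(w/\epsilon)^{O(sw)}}$.
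\end{theorem}

\begin{proof}
Put $\epsilon'=\epsilon/13$ and take the least $K$ allowed by Lemma \ref{lem:fold} for $\epsilon'$. With probability $9/10$, folding lowers the maximum of $f_\R$ by at most $10\epsilon'N$.

(i) Let $\eta=\delta_0=\epsilon'/(6(2K)^w)$ and take $\tau$ from Lemma \ref{lem:net}. On the event of that lemma, the selected model is within $2\eta N$ of $f$ on all samples. It is thus within $3\eta N$ of $f_\R$ on them.

Fix the coloring and a model $h$, and let $g(u)=h(u)-f_\R(u\circ c)$. This polynomial has degree at most $w$ in $K^2$ bits, so Cauchy--Schwarz on its Fourier coefficients gives $\|g\|_\infty\le(2K)^w\|g\|_2$. If $\|g\|_\infty>\epsilon'N$, then $\|g\|_2>6\eta N$. Bonami's inequality $\E g^4\le9^w(\E g^2)^2$ \cite{odonnell} and the Paley--Zygmund inequality then give
\[
P\big(|g(u_j)|>3\eta N\big)\ge9^{-w}/2 .
\]
With $n=\lceil2\cdot9^w\ln(10|\mathcal H|)\rceil$, all such models are excluded with probability $9/10$. This $n$ has the stated order, since $\log(1/\tau)=O(sw^2\log(w/\epsilon))$.

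On the three events together, the selected model is within $\epsilon'N$ of $f_\R$ on every folded string. The total loss is at most $(10\epsilon'+2\epsilon'+2\delta_0)N\le\epsilon N$.

(ii) Take $\eta=\epsilon'$. Query one maximizer of each model and return the best string queried. The model of Lemma \ref{lem:net} supplies a string with loss at most $(12\epsilon'+2\delta)N$.

In both cases it is enough to evaluate every model at all $2^{K^2}$ points, which gives the operation count.
\end{proof}

At a fixed precision, neither uniform sampling nor identification of the rules can give such a bound.

\begin{proposition}\label{prop:fail}
Fix $0<\delta,\epsilon<1/4$.
\begin{enumerate}
\item[(i)] A method that queries only independent uniform strings needs $e^{2\delta^2N}/6$ queries to solve Problem I with probability $2/3$ on all $(1,1,\delta)$-compressible objectives.
\item[(ii)] Any method needs $\Omega(\log N/\log(1/\delta))$ queries to identify a single rule of width two with probability $2/3$, from answers accurate to $\delta N$.
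\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take the objectives that count zeros and ones, and reset both to $N/2$ wherever the count is within $\delta N$ of $N/2$. No string solves both problems. By Hoeffding's inequality, $n$ samples distinguish them with probability at most $2ne^{-2\delta^2N}$, and this must be at least $1/3$.

(ii) There are $N-1$ rules $1{*}\cdots{*}0$. Round the answers to multiples of $\delta N$. For each random seed, $n$ queries then lead to at most $(1/\delta+2)^n$ outputs.
\end{proof}

\subsection*{Effect of the number of rules}

The decoder of Algorithm 1 is doubly exponential in $s$. We now show that, under a complexity assumption, no decoder does much better, even when the rules are given. Write $\mathrm{NE}=\mathrm{NTIME}(2^{O(\ell)})$, where $\ell$ is the input length. From here on, constants hidden in $O(\cdot)$ may depend on the language.

\begin{theorem}[Translation-invariant PCP theorem]\label{thm:pcp}
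There are absolute constants $w_0$, $C$ and $c_0>0$ with the following property. Let $\mathcal L\in\mathrm{NE}$. In deterministic time $2^{O(\ell\log^C\ell)}$, an input $z$ of length $\ell$ can be mapped to an integer $S$ and a set $\R$ of $O(\ell\log^C\ell)$ rules. The rules have width at most $w_0$, positive integer rewards and a common length $k=2^{O(\ell\log^C\ell)}$. For every $N\ge2k$,
\begin{align*}
z\in\mathcal L&\implies\max f_\R=S(N-k+1),\\
z\notin\mathcal L&\implies\max f_\R\le(1-c_0)S(N-k+1).
\end{align*}
\end{theorem}

We first work on a cycle and allow many bits per site.

\begin{definition}[Cyclic system]
A \emph{cyclic system} has a modulus $P$, registers $y_1,\dots,y_J:\Z_P\to\{0,1\}$ and a list of $S$ tests. A test consists of queries $(j,a)$, with $0\le a<P$, and a Boolean predicate. It \emph{passes at $i$} if the predicate holds on the bits $y_j(i+a)$. The \emph{value} of the system is the largest possible fraction of passing pairs (test, $i$).
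\end{definition}

\begin{proposition}\label{prop:cyclic}
There are absolute constants $\kappa$ and $c_1>0$ with the following property. For $\mathcal L\in\mathrm{NE}$, an input $z$ can be mapped in time $2^{O(\ell\log^2\ell)}$ to a cyclic system with $P=2^{O(\ell\log\ell)}$, with $J,S=O(\ell\operatorname{polylog}\ell)$, and with at most $\kappa$ queries per test. Its value is $1$ if $z\in\mathcal L$ and at most $1-c_1$ otherwise. The power of the logarithm is absolute.
\end{proposition}

\begin{proof}
See Sections 1 and 2 of the Supplementary Information.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pcp}]
We store all registers of Proposition \ref{prop:cyclic} in one string. Let $p_1,\dots,p_J$ be the first $J$ odd primes that do not divide $P$. Put $\Pi=Pp_1\cdots p_J=2^{O(\ell\operatorname{polylog}\ell)}$. Choose $0<b_j<\Pi$ congruent to $1$ modulo $p_j$, and to $0$ modulo $P$ and modulo the other primes. For any string $x$, define
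\[
Y_j(i)=\mathbf 1[\,x_i,\ x_{i+b_j},\ x_{i+2b_j}\text{ are not all equal}\,].
\]
Each old test gives a new test. The new test passes at $i$ if the old predicate holds on the bits $Y_j(i+a)$, and if $Y_j(i+a)=Y_j(i+a-P)$ for each of its queries.

A new test reads at most $w_0=6\kappa$ bits of $x$, all in $[i-P,i-P+k)$ with $k=4\Pi$. Write each of its satisfying assignments as a rule of length $k$ and reward one, and merge equal patterns. Then $f_\R(x)$ counts the passing pairs (new test, position) over $N-k+1$ consecutive positions.

Suppose that $z\in\mathcal L$, and let $y$ pass all old tests. Put
\begin{equation}\label{eq:pack}
x_i=\sum_{j=1}^Jy_j(i\bmod P)\cdot(i\bmod p_j)\pmod 2,
\end{equation}
with residues taken in $\{0,\dots,p_j-1\}$. Adding $b_j$ to $i$ affects only the $j$th term. Three cyclically consecutive residues modulo $p_j$ never all have the same parity. So $Y_j(i)=y_j(i\bmod P)$, and every new test passes everywhere.

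Suppose that $z\notin\mathcal L$. Take any $x$ and any window $I$ of $P$ consecutive positions. The bits $Y_j(i)$ with $i\in I$ define registers on $\Z_P$. For $i\in I$, one of $i+a$ and $i+a-P$ lies in $I$. Hence, if a new test passes at $i$, the old test passes at $i\bmod P$. Each window thus contains at least $c_1SP$ failures. Disjoint windows cover at least half of the positions, so $c_0=c_1/2$ works.
\end{proof}

\begin{corollary}\label{cor:threshold}
Consider rules of width at most $w_0$ and length at most $N/2$, with positive rewards of sum one.
\begin{enumerate}
\item[(i)] For every $\epsilon$ there is $a>0$ such that, for $s\le a\log\log N$, Algorithm 1 finds a string of value at least $(1-\epsilon)\max f_\R$ with probability $2/3$, in $O(N^2)$ operations.
\item[(ii)] Suppose that a randomized algorithm, given the rules, finds a string of value at least $(1-c_0/2)\max f_\R$ with probability $2/3$ in time $N^{O(1)}$ whenever
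\[
s\le\log\log N\,(\log\log\log N)^{C+1}.
\]
Then $\mathrm{NE}\subseteq\mathrm{BPTIME}(2^{2^{o(\ell)}})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Theorem \ref{thm:query} with error $2^{-w_0-1}\epsilon$, since the operation count is $N2^{2^{O(s)}}$. For (ii), apply Theorem \ref{thm:pcp}, normalize the rewards, and choose $N$ by $\log_2\log_2N=\lceil\ell/\sqrt{\log\ell}\rceil$. For large $\ell$ we have $N\ge2k$, and the allowed number of rules is of order $\ell\log^{C+1/2}\ell$, which is enough. The value of the returned string decides whether $z\in\mathcal L$. The total time is $2^{2^{o(\ell)}}$.
\end{proof}

\subsection*{Specific case: rules of width four}

If we allow polynomially many rules, the gap extends down to the value of a random string. Let $\bar f_\R$ be the mean of $f_\R$ over $\{0,1\}^N$.

\begin{theorem}\label{thm:four}
Fix $\epsilon,\alpha>0$ and assume $\mathrm{EXP}\ne\mathrm{NEXP}$. No deterministic algorithm running in time $N^{O(1)}$, given at most $(\log N)^\alpha$ rules of width at most four with positive rewards, distinguishes $\max f_\R\ge(2-\epsilon)\bar f_\R$ from $\max f_\R\le(1+\epsilon)\bar f_\R$.
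\end{theorem}

The proof uses two results on two-prover projection games. Raz \cite{raz} shows that, for bounded answer sets, $t$ parallel repetitions of a game whose value is bounded away from one have value $2^{-\Omega(t)}$. H\aa stad \cite{hastad} attaches a table of bits to each question, of size depending only on the number of answers. To each pair of questions he attaches weighted linear equations modulo two that depend only on the projection. Each equation has two bits from the first prover's table and one from the second's. For every $\zeta>0$ this can be done so that weight $1-\zeta$ is satisfiable if the game has value one, and at most $1/2+\zeta$ is satisfiable if the value is below a constant depending only on $\zeta$.

\begin{proof}
By padding, it suffices to show that such an algorithm puts every $\mathcal L\in\mathrm{NE}$ in $\mathrm{EXP}$. Let $\zeta=\epsilon/12$.

Run the new tests from the proof of Theorem \ref{thm:pcp} on $\Z_R$, for a multiple $R$ of $\Pi$. By that proof, the value is $1$ or at most $1-c_1$. Consider the following game. The first prover receives a test and a position, and returns a satisfying assignment of the bits read. (If a test has none, reject $z$.) The second prover receives one of the sites read and returns its bit. They win if they agree. The value is $1$ or at most $1-c_1/w_0$.

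Repeat the game $t=t(\zeta)$ times and apply H\aa stad's reduction. Each question is a point $v\in\Z_R^t$, accompanied for the first prover by a tuple of tests. The projections do not depend on $v$. We therefore obtain $\operatorname{poly}(\ell)$ registers on $\Z_R^t$ and $\operatorname{poly}(\ell)$ weighted equations
\[
y_{j_1}(v+a)+y_{j_2}(v)+y_{j_3}(v)=\beta\pmod2,\qquad\|a\|_\infty\le k,\quad j_1\notin\{j_2,j_3\},
\]
each imposed at every $v$. The satisfiable weight is at least $1-\zeta$ or at most $1/2+\zeta$.

Take the least $R\ge tk/\zeta$ and identify $\Z_R^t$ with $\{0,\dots,R^t-1\}$ through digits in base $R$. Adding $a$ becomes adding $\tilde a=\sum_la_lR^{l-1}$, except at a fraction at most $\zeta$ of the points. Choose primes $p_j\ge1/\zeta$ and integers $b_j$ as before, with $R^t$ in place of $P$. This time, read register $j$ at site $i$ as $x_i+x_{i+b_j}$. The two copies of $x_i$ cancel, and the equation becomes
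\[
x_{i+\tilde a}+x_{i+\tilde a+b_{j_1}}+x_{i+b_{j_2}}+x_{i+b_{j_3}}=\beta\pmod2 .
\]
The $b_j$ are distinct nonzero multiples of $R^t$ and $|\tilde a|<R^t$. So the second site differs from the other three, and a uniform string satisfies the equation with probability exactly $1/2$. Write each equation as at most eight rules, all of one common length, with its weight as reward.

Take $N=2^{\operatorname{poly}(\ell)}$ large enough that there are at most $(\log N)^\alpha$ rules and that incomplete periods cover a fraction at most $\zeta$ of the positions. If $z\in\mathcal L$, use the string (\ref{eq:pack}). Register $j$ is read correctly unless $i\equiv-1\pmod{p_j}$, so a fraction at least $1-6\zeta$ of the weight is satisfied. If $z\notin\mathcal L$, each block of $R^t$ positions of any string defines registers on $\Z_R^t$, so the fraction is at most $1/2+3\zeta$. The assumed algorithm thus decides $\mathcal L$ in time $2^{\operatorname{poly}(\ell)}$.
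\end{proof}

\section*{Discussion on spin chains and limitations}

As observed in \cite{mcco}, $f_\R$ is a generalized Ising Hamiltonian. Theorems \ref{thm:pcp} and \ref{thm:four} therefore concern the ground-state energy per site, at constant precision, of a chain with one spin per site and the same couplings everywhere. The growing number of long-range couplings is essential. With boundedly many couplings of bounded order, Theorem \ref{thm:query} approximates this energy in linear time.

Theorem \ref{thm:query} supports the suggestion in \cite{mcco} that a good string can be found from an incomplete model. The selected model may have entirely wrong offsets, since it only has to be accurate on folded strings. Proposition \ref{prop:fail} shows that, at fixed precision, the uniform sampling step of MCCO has to be changed to obtain this.

The results have limitations. They concern approximate maxima. The constants in Algorithm 1 are far too large for direct use, and we report no experiments. The quadratic query bound needs a modeling error that is exponentially small in $s$, though independent of $N$. The reduction in Theorem \ref{thm:pcp} uses exhaustive search and discrete logarithms, so we do not claim NEXP-completeness under polynomial-time reductions. Both complexity assumptions imply $\mathrm P\ne\mathrm{NP}$ and are not known to follow from it. Hardness for rules of width two or three remains open.

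\section*{Conclusion}

For rules of bounded width, compressibility removes the length of the string from the query cost of approximate optimization. It keeps the computation polynomial up to order $\log\log N$ rules. Unless $\mathrm{NE}\subseteq\mathrm{BPTIME}(2^{2^{o(\ell)}})$, this limit is sharp up to powers of $\log\log\log N$, whether the rules are hidden or given.

\section*{Supplementary Information}

We prove Proposition \ref{prop:cyclic}. Section 1 builds a locally testable code on a cyclic group. In this code, a low-degree identity that holds at most points holds at all points. Section 2 expresses a tiling problem by such identities. All distances are relative Hamming distances, and $\ell$ is assumed large.

We use four published results.

\begin{fact}[Bivariate testing \cite{ps}]\label{fact:ps}
Let $T$ be a finite subset of a field, with $|T|\ge10d$. Let $U,V$ be functions on $T\times T$ such that each row $U(\cdot,t')$ and each column $V(t,\cdot)$ is a polynomial of degree at most $d$. If $U$ and $V$ are at distance $\sigma\le1/50$, some polynomial $Q$ of degree at most $d$ in each variable equals both outside a fraction $2\sigma$ of the grid.
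\end{fact}

Distinct polynomials of degree at most $d$ differ on at least $9/10$ of $T$. So $U$ differs from $Q$ in at most a fraction $3\sigma$ of the rows, and $V$ differs from $Q$ in at most a fraction $3\sigma$ of the columns. The fact applies to values in $\F_q^e$ by identifying this space with $\F_{q^e}$.

\begin{fact}[Character sums \cite{katz}]\label{fact:katz}
If $\F_{q^m}=\F_q(\gamma)$ with $m\ge2$, every nontrivial character $\chi$ of $\F_{q^m}^*$ satisfies $|\sum_{t\in\F_q}\chi(t+\gamma)|\le(m-1)\sqrt q$.
\end{fact}

\begin{fact}[Torus tilings \cite{bgg}]\label{fact:tile}
For $\mathcal L\in\mathrm{NE}$ there are a finite tile set with horizontal and vertical compatibility relations, a constant $a\ge1$, and an efficient map from inputs $z$ to tile words $z_0\cdots z_{\ell-1}$, with the following property. A torus with both sides at least $2^{a\ell}$ has a tiling whose first row starts with this word if and only if $z\in\mathcal L$.
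\end{fact}

\begin{fact}[Short assignment testers \cite{dinur,bs}]\label{fact:pcpp}
A Boolean circuit of size $Z$ can be mapped in polynomial time to $Z\operatorname{polylog}Z$ constraints, each on $O(1)$ input or auxiliary bits. Every accepted input extends to an assignment satisfying all constraints. If an input is at distance $\sigma$ from the accepted inputs, every extension violates a fraction $\Omega(\sigma)$ of them. All constants are absolute.
\end{fact}

\section{A locally testable code on a cyclic group}

Let $\F_{q^m}=\F_q(\gamma)$ with $m\ge2$, and let $G=\F_{q^m}^*$. The \emph{bias} of a set $T\subseteq\F_q$ is the maximum of $|\E_{t\in T}\chi(t+\gamma)|$ over nontrivial characters $\chi$ of $G$. For real $g$ define
\[
\mathcal Ag(v)=\E_{t\in T}\,g\big(v(t+\gamma)\big).
\]
The characters diagonalize $\mathcal A$. So if the bias is at most $10^{-3}$, then $\operatorname{Var}\mathcal Ag\le10^{-6}\operatorname{Var}g$. Chebyshev's inequality then gives
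\begin{equation}\label{eq:sample}
P_v\big(\mathcal Ag(v)>1/100\big)\le\E g/25\qquad\text{whenever }0\le g\le1\text{ and }\E g\le1/200 .
\end{equation}

For $\varphi:G\to\F_q^e$, the \emph{line of $\varphi$ at $v$} is the function $t\mapsto\varphi(v(t+\gamma))$ on $T$. Let $\err_T(\varphi)$ be the average over $v$ of its distance from the polynomials of degree at most $d$. Let $\mathcal C_d(T)$ be the set of functions all of whose lines have degree at most $d$.

This code is $\F_q$-linear and invariant under multiplicative shifts. A product of scalar words of $\mathcal C_d(T)$ and $\mathcal C_{d'}(T)$ lies in $\mathcal C_{d+d'}(T)$. Since $v(t+\gamma)$ is affine in $t$, the code contains every polynomial of total degree at most $d$ in the coordinates of $v$.

It is a Cayley code \cite{kw} on a subgraph of Chung's expander \cite{chung}. The test below adapts the iterated correction of \cite{bsvw}, and it uses commuting shifts in the way \cite{dellm} uses squares.

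\begin{lemma}[Distance]\label{lem:dist}
If $T$ has bias at most $10^{-3}$ and $|T|\ge10D$, a word of $\mathcal C_D(T)$ that vanishes on half of $G$ is zero.
\end{lemma}

\begin{proof}
Let $g$ be the indicator of the support, of density $\beta$. A nonzero line is nonzero on at least $9/10$ of $T$, so $\mathcal Ag$ takes values in $\{0\}\cup[0.9,1]$. Hence $0.9\beta\le\E(\mathcal Ag)^2\le\beta^2+10^{-6}\beta$. So $\beta=0$ or $\beta>1/2$.
\end{proof}

\begin{lemma}[Local testing]\label{lem:test}
Let $T$ have bias at most $10^{-4}$ and $|T|\ge20d$. If $\err_T(\varphi)=\sigma_0\le10^{-6}$, then $\varphi$ is within $3\sigma_0$ of a word of $\mathcal C_d(T^*)$, for some $T^*\subseteq T$ of size at least $|T|/2$ and bias at most $10^{-3}$.
\end{lemma}

\begin{proof}
\emph{One round.} Assume only that $T$ has bias at most $10^{-3}$, that $|T|\ge10d$, and that $\sigma=\err_T(\varphi)\le10^{-6}$. We construct $T'\subseteq T$ and $\varphi'$ with
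\begin{equation}\label{eq:round}
|T'|\ge(1-200\sigma)|T|,\qquad\err_{T'}(\varphi')\le\sigma/2,\qquad\operatorname{dist}(\varphi,\varphi')\le3\sigma/2 .
\end{equation}
Let $\pi_v$ be a nearest polynomial to the line at $v$, and let $\Delta(v)$ be its distance from that line. For $t\in T$ put
\[
\varphi_t(u)=\pi_{u/(t+\gamma)}(t),\qquad g_t=\mathbf 1[\varphi_t\ne\varphi],\qquad\sigma_t=\E g_t .
\]
Then $\E\Delta=\E_{t\in T}\sigma_t=\sigma$. Let $T'=\{t:\sigma_t\le1/200\}$. It has the required size by Markov's inequality, and $\E_{t\in T'}\sigma_t\le\sigma$.

Fix $v$ with $\mathcal A\Delta(v)\le1/100$. For $(t,t')\in T\times T$ write $u=v(t+\gamma)(t'+\gamma)$ and
\[
U(t,t')=\pi_{v(t'+\gamma)}(t)=\varphi_t(u),\qquad V(t,t')=\pi_{v(t+\gamma)}(t')=\varphi_{t'}(u).
\]
Each differs from $\varphi(u)$ on at most $1/100$ of the grid. Fact \ref{fact:ps} gives a polynomial $Q$ that equals $U$ outside $6/100$ of the rows and equals $V$ outside $6/100$ of the columns.

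Call $t'$ \emph{good for $v$} if $\mathcal Ag_{t'}(v(t'+\gamma))\le1/100$. This says that $V$ and $\varphi$ differ on at most $1/100$ of row $t'$. On that row $\varphi$ is then within $7/100$ of $Q(\cdot,t')$, which is therefore its unique nearest polynomial. So $U(\cdot,t')=Q(\cdot,t')$. Symmetrically, $V(t,\cdot)=Q(t,\cdot)$ if $t$ is good for $v$. If both are good, $\varphi_t(u)=\varphi_{t'}(u)$.

For fixed $t,t'\in T'$ and uniform $v$, the point $u$ is uniform. Three applications of (\ref{eq:sample}) give
\[
\operatorname{dist}(\varphi_t,\varphi_{t'})\le(\sigma+\sigma_t+\sigma_{t'})/25 .
\]
Hence some $t'\in T'$ has $\E_{t\in T'}\operatorname{dist}(\varphi_t,\varphi_{t'})\le3\sigma/25\le\sigma/2$. Put $\varphi'=\varphi_{t'}$. The polynomials $\pi_v$ witness $\err_{T'}(\varphi')\le\sigma/2$. The triangle inequality through $\varphi_t$, averaged over $T'$, gives the last part of (\ref{eq:round}).

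\emph{Iteration.} The error at least halves in each round. So all rounds together remove a fraction at most $400\sigma_0\le4\cdot10^{-4}$ of $T$. The bias stays below $5\cdot10^{-4}/(1-4\cdot10^{-4})<10^{-3}$, and the size stays above $10d$. A nonzero error is at least $1/(|G||T|)$, so the error reaches zero. The total distance moved is at most $3\sigma_0$.
\end{proof}

\section{Proof of Proposition \ref{prop:cyclic}}

\paragraph{Parameters.}
Take the tiles of Fact \ref{fact:tile} and add a dummy tile compatible only with itself. The torus is connected, so this does not affect tilings that contain the input word. Let $h\ge2$ be the number of tiles.

Let $m$ be the least power of two with $m\ge2a\ell+2$. Choose $\gamma,\gamma'\in\F_{2^m}^*$ of orders $2^{m/2}+1$ and $2^{m/2}-1$. These orders are coprime, so $(i,j)\mapsto\gamma^i\gamma'^j$ identifies a torus with $\F_{2^m}^*$. The order of $\gamma$ is too large for it to lie in a proper subfield.

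Let $q=\Theta(m^3)$ be a power of two with odd exponent. This exponent is coprime to $m$, so $1,\gamma,\dots,\gamma^{m-1}$ is also a basis of $\F_{q^m}$ over $\F_q$. In these coordinates $\F_{2^m}=\{0,1\}^m$, and both steps on the torus are linear maps. This use of a subfield follows \cite{su}.

Let $\rho$ generate $G=\F_{q^m}^*$, and put $d=3hm$ and $D=3hd$. Choose a power of two $M=\Theta(m\log m)$, with a large enough constant, and a set $T=\{t_j:j\in\Z_M\}\subseteq\F_q$ of size $M$ and bias at most $10^{-4}$. A random subset has even half this bias with positive probability, by Fact \ref{fact:katz}, Hoeffding's inequality and a union bound over the $q^m$ characters. Exhaustive search finds a suitable set in time $2^{O(m\log^2m)}$. Note that $M\ge20D$.

\paragraph{Step 1: invariant identities.}
Identify the tiles with elements of $\F_q$. Let $\Gamma_0$ be the monic polynomial of degree $h$ whose roots are the tiles. By interpolation, take $\Gamma_1$ of degree at most $3h$ that vanishes on a triple of tiles exactly when the second may follow the first horizontally and the third may follow the first vertically.

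The proof is a function $\varphi=(\xi,A,Q^0,Q^1,Q^2):G\to\F_q^e$ with $e=4m+1$. Here $\xi$ takes values in $\F_{q^m}=\F_q^m$, the function $A$ is scalar, and each $Q^i$ takes values in $\F_q^m$. A test cannot see its own position, so $\xi$ serves as a claimed address. The conditions at $v$ are
\begin{align}
&\xi(v)\ne0,\qquad\xi(\rho v)=\rho\,\xi(v),\label{eq:c0}\\
&\Gamma_0(A(v))=\textstyle\sum_l(\xi_l^2-\xi_l)Q^0_l,\label{eq:c1}\\
&\Gamma_1\big(A(v),A(\gamma v),A(\gamma'v)\big)=\textstyle\sum_l(\xi_l^2-\xi_l)Q^1_l,\label{eq:c2}\\
&\textstyle\sum_{i<\ell}(A(v)-z_i)\,\xi_i\prod_{l\ne i}(1-\xi_l)=\sum_l(\xi_l^2-\xi_l)Q^2_l,\label{eq:c3}
\end{align}
where $0\le l<m$ and omitted arguments are $v$.

Suppose that $z\in\mathcal L$. Take $\xi(v)=v$. Let $A$ be the multilinear extension of a tiling, with the dummy tile at $0$. The left sides of (\ref{eq:c1})--(\ref{eq:c3}) have degree at most $d$ and vanish on $\{0,1\}^m$. Dividing by the polynomials $\xi_l^2-\xi_l$ yields $Q^i_l$ of degree at most $d$. So some $\varphi\in\mathcal C_d(T)$ satisfies all conditions everywhere.

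Conversely, we claim that
\begin{equation}\label{eq:sound}
\err_T(\varphi)\le10^{-6}\ \text{ and (\ref{eq:c0})--(\ref{eq:c3}) hold on $9/10$ of $G$}\quad\implies\quad z\in\mathcal L .
\end{equation}
Replace $\varphi$ by the word of $\mathcal C_d(T^*)$ from Lemma \ref{lem:test}. The conditions at $v$ involve four points, so they still hold on more than half of $G$. By Lemma \ref{lem:dist}, $\xi(\rho v)=\rho\,\xi(v)$ everywhere. Thus $\xi(v)=\beta v$ for a constant $\beta\ne0$, and each $\xi_l$ lies in $\mathcal C_1(T^*)$.

It follows that the difference between the two sides of each of (\ref{eq:c1})--(\ref{eq:c3}) lies in $\mathcal C_D(T^*)$. By Lemma \ref{lem:dist} again, these identities hold everywhere. Their right sides vanish at $v=u/\beta$ for $u\in\F_{2^m}^*$. So $u\mapsto A(u/\beta)$ is a tiling, by (\ref{eq:c1}) and (\ref{eq:c2}). It has the tile $z_i$ at $u=\gamma^i$, by (\ref{eq:c3}). This proves (\ref{eq:sound}).

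\paragraph{Step 2: a verifier with a short view.}
A whole line of $\varphi$ has $eM$ field elements, which is too many. We spread each vector $\varphi(v)$ over $M$ sites. The sites form the group $G\times\Z_M$, which is cyclic because $|G|$ is odd. Put $P=|G|M=2^{O(\ell\log\ell)}$. Each site holds a symbol in $\Z_M\times\F_q$.

A sequence of symbols indexed by $j\in\Z_M$ is a \emph{valid column} with \emph{phase} $o\in\Z_M$ and \emph{content} $\phi\in\F_q^e$ if its $j$th entry is
\[
\Big(j+o,\ \sum_{l<e}\phi_l\,t_{j+o}^{\,l}\Big).
\]
Rotating a valid column changes only its phase. Distinct valid columns are at distance at least $9/10$. A sequence indexed by $t\in T$ is a \emph{valid row} if its first component is constant and its second is a polynomial in $t$ of degree at most $d$.

The \emph{view} at $(v,j)$ consists of five blocks of $M$ symbols. Four are the columns above $v,\rho v,\gamma v,\gamma'v$, each read starting from $j$. The fifth is the row of sites $(v(t+\gamma),j)$ with $t\in T$. A view is \emph{accepted} if all blocks are valid and the four contents satisfy (\ref{eq:c0})--(\ref{eq:c3}). Both the shifts and the predicate are the same at every site. If $z\in\mathcal L$, encoding $\varphi$ with phase zero makes every view accepted.

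Suppose now that the views of some table are at average distance at most $\eta=10^{-10}$ from accepted views. We show that $z\in\mathcal L$. Decode each column to a nearest valid column, and let $\varphi(v)$ be its content. If a view is within $1/20$ of an accepted view, each of its blocks is within $1/4$ of the corresponding block. Its columns then decode to those of the accepted view. So (\ref{eq:c0})--(\ref{eq:c3}) hold outside a fraction $20\eta$ of $G$.

It remains to bound $\err_T(\varphi)$. Fix $v$ and consider the grid of sites $(v(t+\gamma),j)$. Fill it once with the decoded columns and once with nearest valid rows. Let $\sigma_v$ be the distance between the two fillings. Each is on average within $5\eta$ of the table, so $\E\sigma_v\le10\eta$.

Assume $\sigma_v\le1/150$. All but a fraction $2\sigma_v$ of the columns agree with the row filling in more than half of their entries. Any two of these agree with it in a common row, so they share a phase $o$. Replace the remaining columns by the valid column of phase $o$ and content zero, and index row $j$ by $t_{j+o}$. The second components of the two fillings now satisfy Fact \ref{fact:ps} with distance at most $3\sigma_v$, since $e-1\le d$.

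So there is $Q$ such that $Q(t,\cdot)$ has coefficient vector $\varphi(v(t+\gamma))$ for all but a fraction $9\sigma_v+2\sigma_v$ of the $t$. The coefficients of $Q(t,\cdot)$ have degree at most $d$ in $t$. Whether or not $\sigma_v\le1/150$, the line of $\varphi$ at $v$ is therefore within $150\sigma_v$ of a polynomial of degree at most $d$. Hence $\err_T(\varphi)\le1500\eta<10^{-6}$, and (\ref{eq:sound}) gives $z\in\mathcal L$.

\paragraph{Step 3: boundedly many bits per test.}
We finish by robust composition \cite{bghsv}. Write each symbol in a binary linear code of length $O(\log\ell)$ and distance $1/4$, with one register per code bit. Any contents of these registers decode to nearest symbols. A decoded symbol that differs from a given symbol comes from bits at distance at least $1/8$ from the latter's codeword. So if $z\notin\mathcal L$, the binary views are at average distance at least $\eta/8$ from the accepted ones.

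Acceptance is decided by a circuit of size $O(\ell\operatorname{polylog}\ell)$:
\begin{itemize}
\item Each symbol is checked and decoded with $\operatorname{polylog}\ell$ gates.
\item Each column is rotated to phase zero by a barrel shifter.
\item The five blocks are interpolated on the fixed set $T$, and $\xi(v)$ is multiplied by $\rho$, using fast polynomial arithmetic \cite{gg}.
\item Conditions (\ref{eq:c1})--(\ref{eq:c3}) take $O(m)$ field operations, using prefix and suffix products for (\ref{eq:c3}).
\end{itemize}

Apply Fact \ref{fact:pcpp} to this one circuit. Make each auxiliary bit a register and each constraint a test. There are $O(\ell\operatorname{polylog}\ell)$ of both, and each test makes a bounded number $\kappa$ of queries at fixed shifts. If $z\in\mathcal L$, all tests can pass at all sites. Otherwise, averaging Fact \ref{fact:pcpp} over the sites shows that a fraction at least $c_1=\Omega(\eta)$ of the pairs (test, site) fail. Finally, a table of discrete logarithms identifies $G\times\Z_M$ with $\Z_P$ in time $2^{O(\ell\log\ell)}$. \qed

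\end{document}
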